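# Sharp record length and interval estimates for an SIR-SI model of vector-borne disease with unknown analytic seasonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIR-SI model whose two transmission rates are only known to repeat every year. Assume that the true rates are real-analytic and that the epidemic is not exactly periodic. Then any record longer than two years of an unknown constant fraction of the host incidence determines the state, both rates and all the constants, and no record shorter than two years does. The threshold is three years if the vector mortality is also an unknown seasonal function. When the constants are known, the tightest interval for the susceptible hosts has a width of the order of the noise and of the year-to-year variability of the rates. The proofs rest on the algebraic independence of the successive years of the epidemic.

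## I. Introduction

Dengue, Zika and chikungunya circulate between humans and mosquitoes, but surveillance usually sees only a fraction of the new human cases. The proportions of susceptible hosts and of infected vectors must be inferred from this one signal, under transmission rates that are seasonal and poorly known.

Aronna and Bliman [1] treated this problem for the SIR-SI model with interval observers [2], assuming known bounds on the rates. In their numerical test, a 10% uncertainty leaves an error of about 20% on the susceptible hosts. An error of this order cannot be avoided with bounds alone (see Section VI). However, the rates in that test repeat every year, and the observers make no use of this fact. *Can repetition replace the bounds, and how many years of data does it take?*

For analytic true rates and a non-periodic epidemic, we show that the threshold is one year per unknown seasonal function: two years for the model of [1], and three if the vector mortality is seasonal too. The result is global, needs no further genericity or excitation condition, and rules out competing rates that are merely measurable. For known constants we also prove Lipschitz stability of the host state.

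Observers for related models are given in [3], [4]. In the SIR model, an unrestricted time-varying transmission rate is not determined by the data [5]. Using yearly repetition to fix the level of susceptibles is a statistical practice found in [6]. Identifiability theorems for epidemic models, including seasonally forced ones [7], mostly concern finitely many parameters [8], [9]. Reduction to a linear regression is a classical tool [10], and the benefit of several *generic* experiments is quantified in [11]. Here the unknowns are functions, and the experiments are consecutive years of one trajectory, each determined by the previous one. We know of no earlier sharp record length in this setting.

Our key step shows that these years are nevertheless algebraically independent. Theorems of this kind are known for the first Painlevé equation [12] and for planar Lotka–Volterra systems with suitable constant coefficients [13]. We borrow from that literature the strategy of first excluding invariant subvarieties [14], and then reducing an algebraic dependence to a polynomial one.

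Sections II and III set out the problem and the assumptions. Section IV states the independence theorem, and Section V the main results (Theorems 2 and 3). Section VI returns to the test of [1], and Section VII concludes. The longer proofs are in the Appendix.

## II. Statement of the problem

With time in years, the model is

$$
\begin{aligned}
\dot S_h&=\mu_h-\beta_{vh}(t)S_hI_v-\mu_hS_h,\\
\dot I_h&=\beta_{vh}(t)S_hI_v-(\mu_h+\gamma)I_h,\\
\dot I_v&=\beta_{hv}(t)(1-I_v)I_h-\mu_v I_v,\\
y&=\beta_{vh}(t)S_hI_v .
\end{aligned}\tag{1}
$$

Here $S_h,I_h,I_v$ are the proportions of susceptible hosts, infected hosts and infected vectors. They evolve in the invariant set
$$\Omega=\{S_h,I_h\ge0,\ S_h+I_h\le1,\ 0\le I_v\le1\}.$$
The *record* is the function $\rho y$ on $[0,T]$, where $\rho$ is a reporting factor.

A *scenario* consists of:

- positive constants $\mu_h,\gamma,\rho$;
- measurable 1-periodic rates $\beta_{vh},\beta_{hv},\mu_v$, each lying between two positive constants;
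- a solution of (1) in $\Omega$.

Let $\mathcal S_3$ be the class of all scenarios, and $\mathcal S_2$ the subclass in which $\mu_v$ is constant, as in [1]. The index counts the unknown functions. We ask for which $T$ the record determines the scenario within $\mathcal S_k$.

Some restriction on the rates is needed. Indeed, the substitution

$$
\tilde S_h=S_h+ce^{-\mu_ht},\qquad \tilde\beta_{vh}=\beta_{vh}S_h/\tilde S_h \tag{2}
$$

gives a solution of (1) with the same $I_h$, $I_v$ and $y$.

## III. Model assumptions and properties

The following hypotheses bear on the true scenario only.

**(H1)** The rates are real-analytic.

**(H2)** $S_h(0)>0$, $I_h(0)+I_v(0)>0$, and the solution on $[0,\infty)$ has no integer period.

Hypothesis (H1) covers positive trigonometric polynomials of any degree. Hypothesis (H2) allows solutions that converge to a cycle, provided they do not lie on it.

From now on we abbreviate
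$$x=(S,I,V)=(S_h,I_h,I_v),\qquad W=1-V,$$
$$(a,b,m)=(\beta_{vh},\beta_{hv},\mu_v),\qquad \mu=\mu_h,\qquad \nu=\mu_h+\gamma .$$
The shift of a function $f$ by $n$ years is $f_n=f(\cdot+n)$.

**Lemma 1 (Regression form).** Under (H1) and (H2), the functions $S,I,V,W$ are analytic and positive on $(0,\infty)$, and

$$
\frac{\dot y}{y}-\frac{\dot S}{S}=p+q\,\frac{SI}{y}-bI,\qquad p=\frac{\dot a}{a}-m,\quad q=ab. \tag{3}
$$

□

*Proof.* Analyticity is standard. Variation of constants gives $S,W>0$, and then $I,V>0$. Substituting $V=y/(aS)$ in $\dot V/V=bI/V-bI-m$ gives (3). ■

The right-hand side of (3) is the product of the periodic vector $(p,q,b)$ with the regressor $\varphi=(1,SI/y,-I)$.

## IV. Solutions: independence properties

In this section the rates are positive and analytic, but need not be periodic. Let $\mathcal M$ be the field of real meromorphic functions on $(0,\infty)$. The derivative extends uniquely to its algebraic closure $\overline{\mathcal M}$.

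By a *differential field* we mean a subfield of $\overline{\mathcal M}$ that is stable under differentiation and contains $\mathbb R$ and $a,b,m$. An algebraic extension of a differential field is again a differential field.

A solution $x$ is *positive* if $S,I,V,W>0$ on $(0,\infty)$. It is *algebraic* over a field $F$ if its three components are. It is *free* over $F$ if they are algebraically independent over $F$.

**Lemma 2 (No invariant surface).** Let $F$ be a differential field, and let $D$ be the total derivative along (1) on the ring of polynomials in the indeterminates $S,I,V$ over $F$. No polynomial $P\notin F$ divides $DP$. □

**Lemma 3 (Dichotomy).** A positive solution is either algebraic or free over any differential field $F$. Consequently, if it is free over $F$, it is free over every differential field $F'\supset F$ of transcendence degree at most 2 over $F$, and in particular $y\notin F'$. □

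The proofs are in Appendices A and B. The next result, proved in Appendix C, passes from one solution to several.

**Theorem 1 (Independence of the years).** Let $F$ be a differential field. If finitely many distinct positive solutions are given, none of them algebraic over $F$, then all their components together are algebraically independent over $F$.

In particular, for a scenario satisfying (H1) and (H2), the components of $x_0,x_1,x_2,\dots$ are algebraically independent over the field $K$ of 1-periodic elements of $\mathcal M$. □

One more lemma, proved in Appendix D, serves to identify the constants.

**Lemma 4 (Linear filters of the incidence).** Let $x$ be free over a differential field $F\subset\mathcal M$, and let $\lambda\in\mathbb R$ with $e^{-\lambda t}\in F$. Suppose that $f\in\mathcal M$ is algebraic over $F(x)$ and that $\dot f+\lambda f=y$. Then either $\lambda=\mu$ and $f+S\in F$, or $\lambda=\nu$ and $f-I\in F$. □

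## V. Estimates: uniqueness and stability properties

We can now answer the question of Section II. The proof is in Appendix E.

**Theorem 2 (Sharp record length).** Let $k\in\{2,3\}$, and let the true scenario belong to $\mathcal S_k$ and satisfy (H1) and (H2).

1. If $T>k$, every scenario in $\mathcal S_k$ with the same record almost everywhere on $[0,T]$ has the same constants, the same state, and almost everywhere the same rates.
2. If $T<k$, infinitely many scenarios in $\mathcal S_k$, with the true constants and different smooth rates, produce the same record. □

**Remark 1 (On periodic solutions).** The last condition in (H2) cannot simply be removed. If $x$ is 1-periodic and $0<\theta<1$, then $(S,I,\theta V)$ solves (1) with the periodic transmission rates $a/\theta$ and $\theta bW/(1-\theta V)$, and has the same output for all time.

In practice the record is noisy, and no year repeats exactly. Suppose that the constants $\mu_h,\gamma,\mu_v,\rho$ are known, as in [1], and fix any $M$ with $1/M<a,b<M$. Let $\mathcal C_\varepsilon$ be the set of solutions of (1) in $\Omega$ on $[0,T]$ whose measurable transmission rates $\tilde a,\tilde b$ take values in $[1/M,M]$ and satisfy, almost everywhere,

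$$
|\tilde a_1-\tilde a|\le\varepsilon,\quad |\tilde b_1-\tilde b|\le\varepsilon\ \text{ on }[0,T-1],\qquad |\tilde y-y|\le\varepsilon\ \text{ on }[0,T].
$$

Let $S_h^\pm,I_h^\pm,I_v^\pm$ be the pointwise suprema and infima over $\mathcal C_\varepsilon$. These are the tightest guaranteed bounds under this information.

**Theorem 3 (Width of the tightest intervals).** Let the true scenario belong to $\mathcal S_2$ and satisfy (H1) and (H2), and let $T>2$. There is $C>0$, depending on the scenario, $T$ and $M$, such that for $0<\varepsilon\le1$,

$$
\varepsilon/C\le S_h^+-S_h^-\le C\varepsilon,\qquad I_h^+-I_h^-\le C\varepsilon\qquad\text{on }[0,T].
$$

Moreover $I_v^+-I_v^-\to0$ uniformly on $[0,T]$ as $\varepsilon\to0$. □

The proof is in Appendix F.

**Remark 2 (On irregular rates).** The upper bounds also apply when the actual epidemic is any element of $\mathcal C_\varepsilon$, whose rates need be neither analytic nor periodic. If its output is measured with error at most $\varepsilon$, every solution compatible with that measurement and with the constraints on the rates lies in $\mathcal C_{3\varepsilon}$.

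## VI. Illustration

In the test of [1], both transmission rates are proportional to $1+0.4\cos 2\pi t$ and are known within 10%. The initial state is $(0.2,\,0,\,0.005)$, and the initial interval for $S_h$ is $[0.1,0.8]$.

Put $s=\min_{[0,T]}S_h$. For every $c\in[-s/11,s/9]$, substitution (2) respects all this information. Any guaranteed interval for $S_h(T)$ that uses nothing more therefore has width at least $\frac15se^{-\mu_hT}$, and $1/\mu_h$ is about 80 years.

On the other hand, (H1) holds. So does (H2), because $I_h$ vanishes at $t=0$ and never again. By Theorem 2, periodicity and any exact record longer than two years determine the whole state and both rates, without the bounds.

## VII. Conclusion

For analytic rates and non-periodic epidemics, yearly repetition can replace all numerical knowledge of the transmission rates. The critical record length is two years, or three with seasonal vector mortality.

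We have not decided the borderline case $T=k$, nor the case of solutions lying exactly on a cycle of several years. The constant in Theorem 3 is not explicit, and a recursive observer achieving this accuracy remains to be designed.

## Appendix

### A. Proof of Lemma 2

Use the variables $S,I,W$, and put $N=S+I$. In this proof subscripts denote degrees. Split $D=D_1+D_0+D_{-1}$, where

$$
\begin{aligned}
D_1&=WE,\qquad E=aS(\partial_S-\partial_I)-bI\partial_W,\\
D_0&=\partial_t-(a+\mu)S\partial_S+(aS-\nu I)\partial_I-mW\partial_W,\\
D_{-1}&=\mu\partial_S+m\partial_W,
\end{aligned}
$$

and $\partial_t$ acts on the coefficients. We need two facts.

*(A1) If $H\ne0$ is homogeneous and $D_1H=\ell H$ for a linear form $\ell$, then $H=cS^iW^jN^l$ with $c\in F$, and $\ell=iaW-jbI$.*

Write $H=W^jH^*$ with $W\nmid H^*$. Then $W\,EH^*=(\ell+jbI)H^*$, so $\ell+jbI=\lambda W$ and $EH^*=\lambda H^*$ for some $\lambda\in F$.

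In the variables $S,N,W$ one has $E=aS\partial_S-b(N-S)\partial_W$. The lowest term $S^ih(N,W)$ of $H^*$ in powers of $S$ thus satisfies $(ai-\lambda)h=bN\partial_Wh$. This forces $\lambda=ai$ and $\partial_Wh=0$. The polynomial $H^*-S^ih$ solves the same equation as $H^*$ and contains only higher powers of $S$, so it vanishes.

*(A2) If $G=g(S,I)W^r+\cdots$ is a Laurent series in $W$, then $D_1G=-rbIg\,W^r+\cdots$. In particular, if $D_1G$ does not depend on $W$, it is zero.*

The formula is immediate. If $D_1G$ does not depend on $W$, it shows that $G$ has no pole, and then $D_1G$ vanishes at $W=0$.

Now let $P$ have degree $n\ge1$, with $DP=(Q_1+Q_0)P$. By (A1) we may normalize $P_n=S^iW^jN^l$. The terms of degree $n$ give

$$
D_1(P_{n-1}/P_n)=Q_0+i(a+\mu)+jm+l\nu-l\gamma S/N .
$$

By (A2) both sides vanish. Hence $l=0$ and $D_1P_{n-1}=Q_1P_{n-1}$. By (A1), $P_n=S^iW^j$ divides $P_{n-1}$, so $P_{n-1}=0$. The terms of degree $n-1$ then give

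$$
D_1(P_{n-2}/P_n)=-i\mu/S-jm/W .
$$

If $j>0$, (A2) yields $bIg=-jm$ with $g\in F[S,1/S,I]$, which is impossible. So $j=0$, and (A2) gives $i=0$. This contradicts $n\ge1$. ■

### B. Proof of Lemma 3

Consider any field with a derivation and a discrete valuation for which $a,b,m$ and the nonzero reals are units. Let $\pi$ be a uniformizer. Write $\deg f$ for minus the valuation, so that $f$ has a pole when $\deg f>0$.

Call the valuation *fixed* if $\deg\dot f\le\deg f$ for all $f$. Call it *movable* if $e:=\deg(\dot\pi/\pi)\ge1$, and $\deg\dot f<e$ whenever $\deg f\le0$. In the movable case, writing $f$ as a power of $\pi$ times a unit shows that $\deg(\dot f/f)=e$ whenever $f$ has a pole.

*(B1) A solution of (1) has no pole at a movable valuation.*

If $V$ has a pole, then $bI=m/W-m-\dot W/W$ has degree $e$. But $R=1-S-I$ satisfies $\dot R+\mu R=\gamma I$. The left-hand side has degree greater than $e$ if $R$ has a pole, and smaller than $e$ otherwise. So $V$ has no pole. The identities $\dot S/S=\mu/S-\mu-aV$ and $\dot I/I=aSV/I-\nu$ then exclude poles of $S$ and of $I$ in turn.

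We now examine the transcendence degree of $F(x)$ over $F$. If it were 2, the relations of $x$ over $F$ would form a nonzero principal prime ideal stable under $D$, contrary to Lemma 2.

Suppose that it is 1. At each place of the function field $F(x)/F$, the completion is $F'((\pi))$ with $F'$ finite over $F$ and $\pi\in F(x)$. The derivative is given by

$$
\Big(\sum f_j\pi^j\Big)^{\!\cdot}=\sum\dot f_j\pi^j+\dot\pi\sum jf_j\pi^{j-1},
$$

since this derivation agrees with ours on $F(\pi)$, over which $F(x)$ is algebraic. So every place is fixed or movable.

By (1),

$$
ab\,SW=(\dot I/I+\nu)(\dot V/V+m),\qquad aSW+\mu=\dot S+(a+\mu)S. \tag{4}
$$

The first identity shows that $SW$ has no pole at a fixed place. By (B1), it has no pole at all.

The element $V$ is transcendental over $F$, because $I=(\dot V+mV)/(bW)$ and $S=(\dot I+\nu I)/(aV)$. So $V$ has a pole, at a place which is fixed by (B1). There $S$ has a zero, hence so does $\dot S$, and hence so does $aSW+\mu$ by (4). An element with a zero and no pole vanishes. Thus $aSW=-\mu$, contradicting positivity.

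The degree is therefore 0 or 3. An extension of transcendence degree at most 2 cannot lower it from 3 to 0, which gives the last assertion. ■

### C. Proof of Theorem 1

We may replace $F$ by its algebraic closure. For one solution the claim is Lemma 3. By induction and Lemma 3, it suffices to prove the following. *If $x^1,\dots,x^n$ have algebraically independent components, and the solution $x$ is free over $F$ but algebraic over $L=F(x^1,\dots,x^n)$, then $x=x^j$ for some $j$.* Superscripts are labels here. Let $A=F[x^1,\dots,x^n]$.

*Step 1: the components of $x$ lie in $A$.* Let $P\in A$ be irreducible. Choose $j$ such that $P$ involves $x^j$, and apply Lemma 2 over the field generated by $F$ and the other solutions. This gives $P\nmid\dot P$.

Let $\Bbbk$ be an algebraic closure of the residue field of the local ring $A_{(P)}$. The Taylor map

$$
f\mapsto\sum_{r\ge0}\big(f^{(r)}\bmod P\big)\,\tau^r/r!
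$$

is a ring homomorphism $A_{(P)}\to\Bbbk[[\tau]]$ that carries the derivative to $d/d\tau$. It sends units to units, and $P$ to a series of order one. So it embeds $L$, with its $P$-adic valuation, in $\Bbbk((\tau))$.

Every extension of this valuation to $L(x)$ is induced by an extension of the embedding with values in some $\Bbbk((\tau^{1/e}))$, since the Puiseux series form an algebraically closed field. Such an embedding respects derivatives, because $L(x)/L$ is algebraic.

The valuation of $\Bbbk((\tau^{1/e}))$ is movable, so by (B1) no negative exponent occurs in $x$. No fractional exponent occurs either. If $r$ were the least one, $\tau^{r-1}$ would appear on the left of (1) but not on the right.

Thus $x$ has no pole, and $L(x)/L$ is unramified, along every prime divisor of the affine space $\operatorname{Spec}A$. We use two classical theorems [15]:

- a finite normal cover of a smooth variety that is unramified in codimension one is étale;
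- affine space over an algebraically closed field of characteristic zero has no nontrivial connected finite étale cover.

They give $L(x)=L$. Having no poles, the components of $x$ lie in $A$.

*Step 2: $x$ is one of the $x^j$.* The polynomials $S,I,V$ are nonconstant, and differentiation raises total degree by at most one. The equations for $S$, $V$ and $I$ show in turn that $V$, $I$ and $S$ have total degree one.

The linear parts $S',I',W'$ of $S,I,W$ are linearly independent, since $x$ is free. With $D_1$ acting on each $x^j$ as in Appendix A, they satisfy

$$
D_1W'=-bI'W',\qquad D_1I'=-aS'W',\qquad D_1S'=aS'W'. \tag{5}
$$

The image of a linear form under $D_1$ is $\sum_jW^j\ell^j(S^j,I^j)$, with $\ell^j$ linear. This quadratic form has rank two only if exactly one term is nonzero. So $S'W'$ and $I'W'$ are each a single such term, with the same $j$ because they share the factor $W'$.

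The forms $S'$ and $I'$ cannot both be proportional to $W^j$, so $W'=cW^j$. The three equations (5) now give, in order, $I'=I^j$, $S'=S^j/c$ and $c=1$. Thus $x-x^j\in F^3$. Subtracting the equations for $S$ gives $SV-S^jV^j\in F$, whence $S=S^j$ and $V=V^j$. The equation for $V$ gives $I=I^j$.

*Step 3: the seasonal case.* If $f\in\mathcal M$ is algebraic over $K$, all its shifts are roots of one polynomial. Two of them coincide, so $f$ has an integer period. By (H2), the solutions $x_n$ are therefore distinct and not algebraic over $K$. ■

### D. Proof of Lemma 4

The normalized trace of $f$ over $F(x)$ solves the same equation, so it differs from $f$ by a real multiple of $e^{-\lambda t}$. Hence $f\in F(x)$. By Lemma 2, differentiation would raise the multiplicity of any irreducible factor of its denominator. So $f$ is a polynomial, of some degree $n\ge1$.

Recall that $y=aS-aSW$. If $n\ge2$, the top part of $f$ is annihilated by $D_1$, so it equals $cN^n$ by (A1). Setting $W=0$ in the terms of degree $n$ gives

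$$
(\dot c+(\lambda-n\nu)c)N^n+n\gamma cSN^{n-1}=0,
$$

which is impossible.

So $n=1$. The quadratic terms give $f\in\alpha S+(\alpha+1)I+F$ with $\alpha\in F$. The linear terms give

$$
\dot\alpha=(\mu-\lambda)\alpha=(\nu-\lambda)(\alpha+1).
$$

Thus $\gamma\alpha=\lambda-\nu$, so $\dot\alpha=0$, and $(\lambda,\alpha)$ is $(\mu,-1)$ or $(\nu,0)$. ■

### E. Proof of Theorem 2

Let $T>k$, and mark the competing scenario with tildes. Put $\kappa=\tilde\rho/\rho$, $\hat S=\kappa\tilde S$, $\hat I=\kappa\tilde I$ and $\hat b=\tilde b/\kappa$. Then

$$
\dot{\hat S}=\tilde\mu(\kappa-\hat S)-y,\qquad \dot{\hat I}=y-\tilde\nu\hat I, \tag{6}
$$

so $\hat S,\hat I$ extend to nonzero analytic functions on $(0,\infty)$.

Since $y=\tilde a\hat S\tilde V$ almost everywhere and $\tilde a$ is bounded, $\hat S\tilde V>0$ on $(0,T]$. We may therefore take $\tilde a=y/(\hat S\tilde V)$, which is locally Lipschitz there. As in Lemma 1, with $\hat p=\dot{\tilde a}/\tilde a-\tilde m$ and $\hat q=\tilde a\hat b$, periodicity gives

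$$
\frac{\dot y_n}{y_n}-\frac{\dot{\hat S}_n}{\hat S_n}=\hat p+\hat q\,\frac{\hat S_n\hat I_n}{y_n}-\hat b\hat I_n
\quad\text{a.e. on }(0,T-n),\quad 0\le n\le k. \tag{7}
$$

Let $G_n$ be the field generated by $K$, $e^{-\tilde\mu t}$, $e^{-\tilde\nu t}$ and all $x_j,\hat S_j,\hat I_j$ with $j<n$. It arises from $K(x_0,\dots,x_{n-1})$ by adjoining solutions of first-order linear equations one at a time. By Theorem 1 and Lemma 3, $x_n$ is free over $G_n$.

*Step 1: the first three regressors are independent.* Let $\hat\varphi=(1,\hat S\hat I/y,-\hat I)$. Suppose that for some $n\le2$, $\hat\varphi_n$ is a linear combination over $\mathcal M$ of its predecessors. Then it is orthogonal to a nonzero vector of $G_n^3$.

This relation gives $y_n\in G_n(\hat S_n,\hat I_n)$: directly if its middle coefficient is nonzero, and through $\hat I_n\in G_n$ and (6) otherwise. By (6), that field is then differential, which contradicts Lemma 3.

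So equations (7) for $n=0,1,2$ have a unique solution in $G_3^3$. It agrees with $(\hat p,\hat q,\hat b)$ almost everywhere on $(0,T-2)$. In Steps 2 and 3 these letters denote this meromorphic solution, and $\tilde a=\hat q/\hat b$. By analytic continuation, (7) holds in $\mathcal M$ for all $n\le k$.

*Step 2: $F=G_k(\hat p,\hat q,\hat b)$ is a differential field over which $x_k$ is free.* For $k=3$ one has $F=G_3$.

For $k=2$, the equations for $n=0,1$ show that $F$ has transcendence degree at most 1 over $G_2$. Since $\tilde m$ is constant, $\dot{\tilde a}=\tilde a(\hat p+\tilde m)\in F$. There are two cases.

- If $\tilde a$ is transcendental over $G_2$, then $F$ is algebraic over $G_2(\tilde a)$, and hence stable under differentiation.
- If $\tilde a$ is algebraic over $G_2$, so are $\hat p$, $\tilde V=y/(\tilde a\hat S)$, $\hat b=(\dot{\tilde V}+\tilde m\tilde V)/((1-\tilde V)\hat I)$ and $\hat q$. Here $\tilde V\not\equiv1$ because $\tilde m>0$.

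In both cases $F$ is differential, and Lemma 3 applies.

*Step 3: the constants and the host state.* Drop the shift index $k$. By (6) and (7), $F(\hat S,\hat I,y)$ is a differential field of transcendence degree at most 3 over $F$. It contains the differential field generated by $y$ over $F$. That subfield lies in $F(x)$ and has transcendence degree 3 by Lemma 3. So $\hat S$ and $\hat I$ are algebraic over $F(x)$.

Apply Lemma 4 to $\kappa-\hat S$ and to $\hat I$. Since $\tilde\mu<\tilde\nu$, we get $\tilde\mu=\mu$, $\tilde\nu=\nu$, $\hat S=S+u$ and $\hat I=I+w$, with $u,w\in F$. Subtracting (7) from (3) gives

$$
\frac{\kappa\mu-y}{S+u}-\frac{\mu-y}{S}
=p-\hat p+\frac{qSI-\hat q(S+u)(I+w)}{y}-bI+\hat b(I+w).
$$

This is an identity in $S,I,y$, which are algebraically independent over $F$. The coefficient of $y$ gives $u=0$, and then $\kappa=1$ by (6). The coefficient of $1/y$ gives $\hat q=q$ and $w=0$. The remaining terms give $\hat b=b$ and $\hat p=p$.

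By analyticity, $\tilde S=S$ and $\tilde I=I$ on $[0,T]$. The three rates agree with the true ones almost everywhere on $(0,T-2)$. If $T\ge3$, this interval covers a whole year, and $\tilde V=y/(aS)=V$.

*Step 4: the rest of the year when $k=2$ and $T<3$.* We know that $\tilde m=m$. The function $\eta=\tilde a/a-1$ vanishes on $(0,T-2)$ and on $(1,T-1)$, and $\tilde V=V/(1+\eta)$. With $H=IW/V$, the equations for $V$ and $\tilde V$ give

$$
\frac{\dot\eta}{1+\eta}=(b-\tilde b)H_n-\tilde b\,\eta\,\frac{I_n}{V_n}\quad\text{a.e. on }(0,T-1),\quad n=0,1 .
$$

Let $\psi=\log(V_1/V_0)$. It is analytic, it is nonconstant by Theorem 1, and $\dot\psi=b(H_1-H_0)$. Eliminating $b-\tilde b$ gives

$$
\dot\psi\,\dot\eta=h\,\psi\,\eta,\qquad h=b\tilde b(1+\eta)\frac{I_0I_1}{V_0V_1}\cdot\frac{V_1-V_0}{\psi}.
$$

On compact subintervals, $h$ lies between positive constants.

Suppose that $\{\eta\ne0\}$ has a component $(t',t'')\subset[T-2,1]$. On it, $\frac{d}{dt}\log|\eta|=h\psi/\dot\psi$ has the sign of $\frac d{dt}\psi^2$. The analytic function $\psi^2$ is strictly monotone near each end, and $\eta$ vanishes at both ends. So $\psi^2$ increases just after $t'$ and decreases just before $t''$.

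Hence $\psi^2$ has a positive interior maximum. Near that point $|h\psi/\dot\psi|$ tends to infinity, whereas $\log|\eta|$ is Lipschitz. This contradiction gives $\eta\equiv0$, so $\tilde V=V$ and $\tilde b=b$ almost everywhere. Assertion 1 is proved.

*Step 5: short records.* We may assume $k-1<T<k$. Each phase in $U=(T-k+1,1)$ occurs only $k-1$ times in the record. Let $\chi$ be smooth, compactly supported in $U$, and small in $C^1$. We keep $S$ and $I$, modify the rates on $U$, extend them periodically, and set $\tilde V=aV/\tilde a$.

For $k=2$, take $\tilde a=(1+\chi)a$, and define $\tilde b$ on $U$ by the equation for $\tilde V$.

For $k=3$, take $(\tilde p,\tilde q,\tilde b)=(p,q,b)+\chi\,\varphi_0\times\varphi_1$, then $\tilde a=\tilde q/\tilde b$ and $\tilde m=\dot{\tilde a}/\tilde a-\tilde p$. The cross product is analytic, and not identically zero because $I_0\not\equiv I_1$. It is orthogonal to $\varphi_0$ and $\varphi_1$, so (3) still holds on $(0,T]$.

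In both cases the rates stay positive, the state stays in $\Omega$, and (1) holds on $[0,T]$ with the same output. ■

### F. Proof of Theorem 3

The lower bound follows from (2) with $c=-\varepsilon/C'$ and $C'$ large. For the upper bounds it suffices to consider small $\varepsilon$.

*Step 1: convergence.* Take elements of $\mathcal C_\varepsilon$ with $\varepsilon\to0$. Along a subsequence, the states converge uniformly and the rates converge weak-$*$ in $L^\infty$. System (1) is affine in the rates, so the limit is a scenario in $\mathcal S_2$ with output $y$. By Theorem 2 it is the true one. Thus $\tilde x\to x$, uniformly on $[0,T]$ and over $\mathcal C_\varepsilon$.

*Step 2: reduction to three parameters.* By Step 1 of Appendix E, there is an interval $J=[t',t'']\subset(0,T-2)$ on which $\det(\varphi_0,\varphi_1,\varphi_2)\ne0$. For small $\omega=(c,d,\xi)\in\mathbb R^3$, put

$$
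u=ce^{-\mu t},\qquad w=de^{-\nu t},\qquad \hat S=S+u,\qquad \hat I=I+w.
$$

Let $(p^\omega,q^\omega,b^\omega)$ solve (7) on $J$ for $n=0,1,2$, and define

$$
a^\omega(t)=a(t')\exp\Big(\xi+\int_{t'}^t(p^\omega+m)\Big),\qquad \Gamma(\omega)=a^\omega b^\omega-q^\omega .
$$

The map $\Gamma$ is smooth with values in $C(J)$, and $\Gamma(0)=0$. We use the norm $\|f\|_*=\max_{t\in J}|\int_{t'}^tf|$. Integration by parts shows that multiplication by a $C^1$ function is bounded for this norm.

Given an element of $\mathcal C_\varepsilon$, let $c,d$ be its initial errors in $S,I$. Then $\tilde S=\hat S+O(\varepsilon)$ and $\tilde I=\hat I+O(\varepsilon)$ on $[0,T]$. On $J$, the Lipschitz function $\bar a=y/(\hat S\tilde V)$ equals $\tilde a+O(\varepsilon)$. Set $\xi=\log(\bar a(t')/a(t'))$. By Step 1, $\omega\to0$ with $\varepsilon$.

For $n=0,1,2$, the definition of $\mathcal C_\varepsilon$ gives, on $J$,

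$$
\log\tilde V_n=\log\frac{y_n}{\hat S_n}-\log\bar a+O(\varepsilon),\qquad
\frac{d}{dt}\log\tilde V_n=\bar a\tilde b\,\frac{\hat S_n\hat I_n}{y_n}-\tilde b\hat I_n-m+O(\varepsilon).
$$

So $(\dot{\bar a}/\bar a-m,\ \bar a\tilde b,\ \tilde b)$ solves the three equations (7) up to $O(\varepsilon)$ in $\|\cdot\|_*$. It therefore differs from $(p^\omega,q^\omega,b^\omega)$ by $O(\varepsilon)$ in that norm. The first component gives $\bar a=a^\omega+O(\varepsilon)$ uniformly. From

$$
\Gamma(\omega)=a^\omega(b^\omega-\tilde b)+(a^\omega-\bar a)\tilde b+(\bar a\tilde b-q^\omega)
$$

we obtain $\|\Gamma(\omega)\|_*=O(\varepsilon)$. If $\Gamma'(0)$ is injective, it follows that $|\omega|=O(\varepsilon)$, which proves the theorem.

*Step 3: injectivity.* Let $\omega\in\ker\Gamma'(0)$. Denote by $\delta p,\delta q,\delta b,\alpha$ the derivatives at zero of $p^\omega,q^\omega,b^\omega,\log a^\omega$ in this direction. They satisfy $\dot\alpha=\delta p$, $\delta q=ab\alpha+a\,\delta b$ and, for $n=0,1,2$,

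$$
\frac{u_n(\mu-y_n)}{S_n^2}=\delta p+\frac{\delta q\,S_nI_n+ab(u_nI_n+w_nS_n)}{y_n}-\delta b\,I_n-bw_n . \tag{8}
$$

In particular they extend to elements of $\mathcal M$.

By Theorem 1 and Lemma 3, $x_2$ is free over $G=K(u,w,x_0,x_1)$. By (8) for $n=0,1$, the field $F=G(\delta p,\delta q,\delta b)$ has transcendence degree at most 1 over $G$. It contains $\alpha$ and $\dot\alpha$.

If $\alpha$ is transcendental over $G$, then $F$ is algebraic over $G(\alpha)$, hence differential. If $\alpha$ is algebraic over $G$, so is $\delta p$. So are $\delta b$ and $\delta q$, because after substitution of $\delta q$ the coefficient of $\delta b$ in (8) for $n=0$ is $IW/V\ne0$. Again $F$ is differential.

By Lemma 3, $x_2$ is free over $F$, and we may compare coefficients in (8) for $n=2$. The coefficient of $y_2$ gives $u=0$. That of $1/y_2$ gives $\delta q=w=0$. The remaining terms give $\delta p=\delta b=0$. Then $\alpha=0$, so $\xi=\alpha(t')=0$ and $\omega=0$. ■

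## References

[1] M. S. Aronna and P.-A. Bliman. Interval observer for uncertain time-varying SIR-SI epidemiological model of vector-borne disease. arXiv:1703.07083.

[2] J.-L. Gouzé, A. Rapaport and M. Z. Hadj-Sadok. Interval observers for uncertain biological systems. *Ecological Modelling* 133, 2000.

[3] P.-A. Bliman and B. D'Avila Barros. Interval observers for SIR epidemic models subject to uncertain seasonality. In *Positive Systems*, Springer, 2017.

[4] A. Iggidr and M. O. Souza. State estimators for some epidemiological systems. *J. Math. Biol.* 78, 2019.

[5] M. Pollicott, H. Wang and H. Weiss. Extracting the time-dependent transmission rate from infection data via solution of an inverse ODE problem. *J. Biol. Dyn.* 6, 2012.

[6] B. F. Finkenstädt and B. T. Grenfell. Time series modelling of childhood diseases: a dynamical systems approach. *J. R. Stat. Soc. C* 49, 2000.

[7] N. D. Evans, L. J. White, M. J. Chapman, K. R. Godfrey and M. J. Chappell. The structural identifiability of the susceptible infected recovered model with seasonal forcing. *Math. Biosci.* 194, 2005.

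[8] N. Cunniffe, F. Hamelin, A. Iggidr, A. Rapaport and G. Sallet. Observability, identifiability and epidemiology: a survey. arXiv:2011.12202.

[9] A. B. Kubik, B. Ivorra, A. Rapaport and Á. M. Ramos. Identifiability and observability analysis for epidemiological models: insights on the SIRS model. arXiv:2506.11583.

[10] L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30, 1994.

[11] A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. arXiv:2011.10868.

[12] K. Nishioka. Algebraic independence of Painlevé first transcendents. *Funkcial. Ekvac.* 47, 2004.

[13] Y. Duan and J. Nagloo. Algebraic independence of the solutions of the classical Lotka–Volterra system. arXiv:2502.17194.

[14] H. Umemura. Second proof of the irreducibility of the first differential equation of Painlevé. *Nagoya Math. J.* 117, 1990.

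[15] A. Grothendieck. *Revêtements étales et groupe fondamental (SGA 1)*, Exposés X–XIII. Lecture Notes in Mathematics 224, Springer, 1971.
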